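\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{defin}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{con}{Condition}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{Ex}{Instance}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\Ih}{\hat{\mathcal{I}}}

\title{A short proof of the error bounds for mixed membership estimation with weighted responses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Weighted Grade of Membership (WGoM) model describes real-valued responses of subjects who may belong to several latent classes. Qing gave error bounds for a spectral estimator of its parameters. That proof imports a leave-one-out perturbation theorem, a matrix concentration inequality, and a robustness analysis of vertex hunting. We give a short proof that imports none of them. Its only probabilistic step compares the moments of the noise with those of a nonnegative Poisson matrix, whose powers are bounded by its row and column sums. The rest is elementary linear algebra. When the numbers of subjects and items are proportional, we obtain the original rates, including the logarithmic factor and the failure probability, under the original noise assumption. We also prove a bound for every aspect ratio. An example shows that the original statement is false if the number of subjects per item is unbounded, and that the signal condition used in the original proof cannot be removed from the item parameter bound.
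\end{abstract}

\section{Introduction}\label{sec1}
Tests, surveys, and rating systems produce an $N\times J$ matrix $R$ of responses of $N$ subjects to $J$ items. The Grade of Membership model \cite{woodbury} explains such data by $K$ latent classes, with each subject spread over the classes according to a probability vector. Qing \cite{qing} introduced the Weighted Grade of Membership (WGoM) model, which prescribes only the mean of $R$ and so admits continuous and negative responses. The accompanying algorithm, SCGoMA, adapts a spectral method of Chen and Gu \cite{chengu}. The main result of \cite{qing}, Theorem 2 there, bounds the error of every estimated membership vector and the relative error of the estimated item parameters.

The difficulty is to control each row of the leading singular vectors of $R$, which depend on all of the noise. One route is leave-one-out analysis \cite{abbe,ccfm}. It introduces an auxiliary matrix for each row, compares singular subspaces, and closes a system of self-bounding inequalities. The proof in \cite{qing} takes this route through Theorem 4.4 of \cite{ccfm}. It also imports a spectral norm bound for the noise and the vertex hunting analysis of \cite{mao}, which rests on \cite{gv}. Chen, Huang, and Gu \cite{chg} extend the leave-one-out analysis of such models to locally dependent responses.

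A second route expands the singular vectors in powers of the noise \cite{ekyy,ebw,mao,ctp}. The expansion is short, and our use of it is closest to that of Cape, Tang, and Priebe \cite{ctp}. The work then lies in bounding the entries of a power of the noise applied to a fixed vector. Such a bound is a hypothesis in \cite[Assumption 4]{ctp}. It goes back to a combinatorial analysis of walks in \cite[Lemma 7.10]{ekyy}, and in dimension $n$ it costs a factor $(\log n)^{\xi}$ with $\xi>1$ for each power. The theorem of \cite{qing} allows only $(\log n)^{1/2}$. Chen, Cheng, and Fan \cite{ccf} reach that exponent, again by counting, in the different setting of eigenvectors of a nonsymmetric square matrix. The bounds obtained by polynomial approximation in \cite{maozhang} and by contour expansion in \cite{mtvz} carry higher powers of the logarithm.

We take the second route and show that no counting is needed. The contributions are as follows.
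\begin{itemize}
\item We bound the powers of the noise by replacing it, inside a moment, with a nonnegative Poisson matrix (Lemma \ref{poisson}). This gives the exponent $1/2$ and the spectral norm bound at once, and it covers unbounded responses. Comparing the moments of two random matrices is an established idea \cite{bvh,lvy}, and the Poisson law is the classical extremal case in inequalities of Bennett and Rosenthal type. We have not seen this comparison used for row-wise bounds.
\item We deduce the error bounds of \cite{qing} directly. Expanding around the model parameters removes the population singular vectors, their incoherence bounds, and all subspace perturbation theorems. Vertex hunting is handled by a short induction (Lemma \ref{sp}), which condenses the strong convexity argument of Gillis and Vavasis \cite{gv} for bounded $K$.
\item We determine the range of validity of the theorem. It holds when $N$ and $J$ are proportional (Theorem \ref{main}) and fails when $N/J\to\infty$ (Proposition \ref{counter}). Theorem \ref{general} gives a bound for all $N$ and $J$.
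\end{itemize}

\subsection{Notation and organization}
We write $[m]=\{1,\ldots,m\}$. For a matrix $G$, the symbols $G'$, $G(i,:)$, $\|G\|$, $\|G\|_F$, and $\|G\|_{2\to\infty}$ stand for its transpose, $i$-th row, spectral norm, Frobenius norm, and largest Euclidean row norm. Its $k$-th largest singular value and eigenvalue are $\sigma_k(G)$ and $\lambda_k(G)$. The standard basis vectors are $e_i$, and $\mathbf{1}$ is the all-ones vector. Throughout,
\[
n=N+J,\qquad L=\log n,\qquad M=\min(N,J).
\]
The letters $c,C$ denote positive constants that depend only on the constant $c_0$ of Condition \ref{c1}, and $x=O(y)$ means $|x|\le Cy$. The only matrix perturbation result we use is Weyl's inequality, $|\sigma_k(G_1)-\sigma_k(G_2)|\le\|G_1-G_2\|$.

Sections \ref{sec2} and \ref{sec3} recall the model and the algorithm. Section \ref{sec4} states the results, and Section \ref{sec5} concludes. Appendix \ref{proofs} contains the whole proof of the error bounds. Appendix \ref{extra} contains the counterexample, on which that proof does not depend.

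\section{Weighted Grade of Membership model}\label{sec2}
A \emph{membership matrix} is an $N\times K$ matrix $\Pi$ whose rows are probability vectors. Subject $i$ is \emph{pure} in class $k$ if $\Pi(i,k)=1$.

\begin{defin}[\cite{qing}]\label{WGoM}
Let $\Pi$ be a membership matrix with a pure subject in every class, and let $\Theta\in\mathbb{R}^{J\times K}$ have rank $K$. A random matrix $R\in\mathbb{R}^{N\times J}$ follows the WGoM model if its entries are independent and $\E R=R_0:=\Pi\Theta'$.
\end{defin}

Write $\Theta=\rho B$, where $\rho>0$ and $\max_{j,k}|B(j,k)|=1$. The noise is $E=R-R_0$. Let $\tau=\max_{i,j}|E(i,j)|$, and let $\gamma>0$ be any number such that
\[
\mathrm{Var}(R(i,j))\le\rho\gamma\quad\text{for all }i\in[N],\ j\in[J].
\]
The parameter $\gamma$ of \cite{qing} is the least such number. Relabelling the classes replaces $(\Pi,\Theta)$ by $(\Pi\mathcal{P},\Theta\mathcal{P})$ for a permutation matrix $\mathcal{P}$ and leaves $R_0$ unchanged.

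\section{The algorithm for parameter estimation}\label{sec3}
The successive projection (SP) algorithm \cite{araujo,gv} selects $K$ rows of a matrix, one at a time. Each time it selects a row at the greatest Euclidean distance from the linear span of the rows already selected. Ties are broken arbitrarily. Algorithm \ref{alg} applies SP to the left singular vectors of $R$.

\begin{algorithm}[ht]
\caption{\textbf{SCGoMA} \cite{qing}}\label{alg}
\begin{algorithmic}[1]
\Require $R$ and $K$.
\Ensure $\hat\Pi$ and $\hat\Theta$.
\State Let $\hat R=\hat U\hat\Sigma\hat V'$ be the singular value decomposition of $R$ truncated to $K$ terms.
\State Let $\Ih=(i_1,\ldots,i_K)$ index the rows of $\hat U$ selected by SP.
\State Let $\hat Z$ be the entrywise positive part of $\hat U\hat U(\Ih,:)^{-1}$.
\State Divide each row of $\hat Z$ by its sum to obtain $\hat\Pi$.
\State Let $\hat\Theta=\hat R'\hat\Pi(\hat\Pi'\hat\Pi)^{-1}$.
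\end{algorithmic}
\end{algorithm}

Both inverses exist. Indeed, $\hat U$ has rank $K$, so SP selects independent rows, and then $\hat\Pi(\Ih,:)$ is the identity. If a row of $\hat Z$ is zero, step 4 may return any probability vector for it.

\section{Theoretical results}\label{sec4}
The hypotheses on the noise and on the parameters are those of \cite{qing}.

\begin{assum}\label{a1}
$\rho\gamma\max(N,J)\ge\tau^2\log(N+J)$.
\end{assum}

\begin{con}\label{c1}
For a constant $c_0\in(0,1]$, we have $K\le1/c_0$, $\lambda_K(\Pi'\Pi)\ge c_0N/K$, and $\lambda_K(B'B)\ge c_0J/K$.
\end{con}

Since $\tau$ is random, Assumption \ref{a1} is an event, and we treat it as one. When it holds surely, the conclusions below simply hold with probability at least $1-(N+J)^{-5}$.

\begin{thm}[Main result; Theorem 2 of \cite{qing}]\label{main}
Under WGoM, let Condition \ref{c1} hold and let $c_0\le J/N\le1/c_0$. There is an event of probability at least $1-(N+J)^{-5}$ on which Assumption \ref{a1} implies the following. For some permutation matrix $\mathcal{P}$,
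\begin{equation}\label{ratePi}
\max_{i\in[N]}\|e_i'(\hat\Pi-\Pi\mathcal{P})\|_1=O\Bigg(\sqrt{\frac{\gamma\log(N+J)}{\rho J}}\Bigg),
\end{equation}
and, if $\rho J\ge C\gamma\log(N+J)$,
\begin{equation}\label{rateTheta}
\frac{\|\hat\Theta-\Theta\mathcal{P}\|_F}{\|\Theta\|_F}=O\Bigg(\sqrt{\frac{\gamma\max(N,J)\log(N+J)}{\rho NJ}}\Bigg).
\end{equation}
\end{thm}

We prove the following more general statement, which takes no extra work.

\begin{thm}\label{general}
Under WGoM, let Condition \ref{c1} hold, with $N$ and $J$ arbitrary. Fix a number $t\ge\sqrt{\rho\gamma M/L}$ and put $\eta=tL/(\rho M)$. There is an event of probability at least $1-n^{-5}$ on which $\tau\le t$ implies the following. For some permutation matrix $\mathcal{P}$,
\[
\max_{i\in[N]}\|e_i'(\hat\Pi-\Pi\mathcal{P})\|_1=O(\eta),\qquad\text{and, if }\eta\le c,\qquad\frac{\|\hat\Theta-\Theta\mathcal{P}\|_F}{\|\Theta\|_F}=O(\eta).
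\]
\end{thm}

Theorem \ref{main} makes two points of \cite{qing} explicit. First, the dimension condition is printed there as ``$N\ge J$ or $N=O(J)$'', with $O$ meaning equal order, and the discussion after the theorem identifies it with $J=\alpha N$. Theorem \ref{main} covers every fixed $\alpha>0$. Taken literally, the printed condition also allows $N/J\to\infty$. Second, the signal condition $\rho J\gg\gamma\log(N+J)$ is imposed in the proof in \cite{qing}, although not in the statement. We need it only for (\ref{rateTheta}). The next proposition shows that neither restriction can be removed.

\begin{prop}\label{counter}
Let $J\ge4$ be even and $N>J$ be odd. Along each of the following sequences there are, for large $N$, WGoM models with $K=2$ that satisfy Condition \ref{c1} with $c_0=1/2$, satisfy Assumption \ref{a1} surely, and behave as stated.
\begin{description}
\item[(a)] If $N/J\to\infty$, the rates in (\ref{ratePi}) and (\ref{rateTheta}) tend to zero. Yet with probability at least $n^{-4}$ both errors exceed $1/5$ for every $\mathcal{P}$.
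\item[(b)] If $N=J+1\to\infty$, the rate in (\ref{rateTheta}) is at most $2L$. Yet with probability at least $n^{-2}$ the error in (\ref{rateTheta}) is at least $\sqrt J-1$ for every $\mathcal{P}$.
\end{description}
\end{prop}

For arbitrary $N\ge J$, both rates in Theorem \ref{main} equal $\varepsilon:=\sqrt{\gamma L/(\rho J)}$. Under Assumption \ref{a1} alone, Theorem \ref{general} applies with $\eta=\varepsilon\sqrt{N/J}$. If $\max(N,J)$ is replaced by $\min(N,J)$ in the assumption, it applies with $\eta=\varepsilon$. The following instances show that the rate $\varepsilon$ also survives for the main distributions considered in \cite{qing}.

\begin{Ex}
Let $N\ge J$ and $\varepsilon\le1$, and suppose that $\tau\le\nu\gamma$ surely for a constant $\nu\ge1$. Since $\sqrt{\rho\gamma J/L}=\gamma/\varepsilon\ge\gamma$, we may take $t=\nu\gamma/\varepsilon$. Then $\tau\le t$ and $\eta=\nu\varepsilon$. This covers
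\begin{itemize}
\item Bernoulli responses, with $\gamma=1$ and $\nu=1$;
\item Binomial responses with $m$ trials, with $\gamma=1$ and $\nu=m$;
\item Uniform responses on $(0,2R_0(i,j))$, with $\gamma=\rho/3$ and $\nu=3$;
\item signed responses in $\{-1,1\}$, with $\gamma=1/\rho$ and $\nu=2$.
\end{itemize}
\end{Ex}

\begin{Ex}
For Normal responses with variance $\sigma^2$ we have $\gamma=\sigma^2/\rho$ and $\PP(\tau>4\sigma\sqrt L)\le2NJn^{-8}\le n^{-6}$. If $N\ge J\ge16L^2$, the choice $t=\sigma\sqrt{J/L}$ gives $\eta=\varepsilon$ and $\PP(\tau>t)\le n^{-6}$.
\end{Ex}

\section{Conclusion}\label{sec5}
The error bounds for SCGoMA follow from a moment comparison, an iteration of the singular vector equations, and a variance identity. The comparison discards all cancellation in the noise. This is harmless because, for proportional $N$ and $J$, the dominating Poisson matrix has only about $\log n$ nonzero entries in each row and column, and its row and column sums are already of the required order $\sqrt{\rho\gamma n\log n}$. We have not optimized the constants, and we have used the boundedness of $K$ freely. For growing $K$, Lemma \ref{sp} would have to be replaced by a quantitative analysis such as that of \cite{gv}.

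\appendix
\section{Proofs under WGoM}\label{proofs}
We work in the setting of Theorem \ref{general}. Dividing $R$, $\Theta$, $\gamma$, and $t$ by $\rho$ preserves the hypotheses, the number $\eta$, and both errors. We therefore assume that $\rho=1$, so that $R=\Pi B'+E$.

\subsection{Powers of the noise}
For an $N\times J$ matrix $G$, define the alternating product
\[
T_m(G)=\underbrace{\frac{G}{J}\cdot\frac{G'}{N}\cdot\frac{G}{J}\cdots}_{m\text{ factors}}\,.
\]
It has $N$ rows, and it has $J$ columns for odd $m$ and $N$ columns for even $m$. Let $\ell$ be the least even integer with $\ell\ge L$, and put $b=10\ee^{9}\eta$.

\begin{lem}\label{poisson}
There is an event of probability at least $1-n^{-5}$ on which $\tau\le t$ implies
\begin{equation}\label{powers}
\|T_m(E)x\|_\infty\le b^m\qquad\text{for all }m\in[\ell].
\end{equation}
Here $x$ ranges over the columns of $B$ for odd $m$, and over the columns of $\Pi$ and of $I_{N\times N}$ for even $m$.
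\end{lem}

\begin{proof}
Put $q=L/M$, so that $\gamma\le qt^2$ and $\eta=qt$. Obtain $F$ from $E$ by setting to zero every entry larger than $t$ in absolute value. Then $F=E$ when $\tau\le t$. Let $A$ be an $N\times J$ matrix with independent entries, each distributed as $t$ times a Poisson variable of mean $q$. For every integer $k\ge1$,
\begin{equation}\label{moments}
|\E F(i,j)^k|\le\gamma t^{k-2}\le qt^k\le\E A(i,j)^k.
\end{equation}
For $k\ge2$ the first inequality follows from $|F(i,j)|\le t$. For $k=1$ it follows from $\E E(i,j)=0$ and $|E(i,j)-F(i,j)|\le E(i,j)^2/t$. The last inequality holds because $z^k\ge z$ for nonnegative integers $z$.

Fix $i$, $m$, and $x$, and note that $\|x\|_\infty\le1$. Let $p$ be the least even integer with $r:=mp\ge L$. Then $r<L+2\ell<3L+4\le9L$. Expand $(e_i'T_m(F)x)^p$ into monomials in the entries of $F$. By independence, the expectation of a monomial is a product of moments of single entries, and (\ref{moments}) applies to each factor. Hence
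\begin{equation}\label{compare}
\E\big(e_i'T_m(F)x\big)^p\le\E\big(e_i'T_m(A)\mathbf{1}\big)^p\le\E D^{r},
\end{equation}
where $D$ is the largest of the $N$ row averages and $J$ column averages of $A$. The second inequality holds because $A/J$ and $A'/N$ are nonnegative and have row sums at most $D$.

A Poisson variable $Z$ of mean $\lambda$ satisfies $\E Z^k=\lambda\E(Z+1)^{k-1}$, so $\E Z^k\le(\lambda+k)^k$ by induction and Minkowski's inequality. Each of the $n$ averages is distributed as $tZ/d$ with $d\in\{N,J\}$ and $\lambda=dq$. Therefore
\[
\E D^r\le n\,(tq+tr/M)^r\le n\,(10\eta)^r.
\]
Markov's inequality and (\ref{compare}) give $\PP(|e_i'T_m(F)x|>b^m)\le n\ee^{-9r}\le n^{-8}$. There are at most $N\ell(N+K)\le n^3$ triples $(i,m,x)$, so a union bound finishes the proof.
\end{proof}

The rest of the argument is deterministic. We assume (\ref{powers}), and we assume that $\eta\le c$ for a sufficiently small $c$.

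\subsection{The simplex structure of $\hat U$}
Put $Y=\sqrt N\,\hat U$. Steps 2--4 of Algorithm \ref{alg} are unchanged when $\hat U$ is replaced by $Y$.

\begin{lem}\label{simplex}
We have $\|E\|=O(\eta\sqrt{NJ})$, and there is a $K\times K$ matrix $X$ such that
\begin{equation}\label{approx}
\|X\|=O(1)\quad\text{and}\quad\|Y-\Pi X\|_{2\to\infty}=O(\eta).
\end{equation}
\end{lem}

\begin{proof}
Write $T_m=T_m(E)$. By (\ref{powers}), the entries of $T_\ell=(EE'/(NJ))^{\ell/2}$ are at most $b^\ell$ in absolute value. Since $N\le\ee^\ell$,
\[
\big(\|E\|/\sqrt{NJ}\big)^\ell=\|T_\ell\|\le Nb^\ell\le(\ee b)^\ell,
\]
which is the first claim. Weyl's inequality and Condition \ref{c1} now give
\[
\sigma_K(R)\ge\sigma_K(\Pi)\sigma_K(B)-\|E\|\ge(c_0/K-\ee b)\sqrt{NJ}.
\]
So $S:=\sqrt{NJ}\,\hat\Sigma^{-1}$ has norm $O(1)$.

Put $W=\sqrt J\,\hat V$. The equations $\hat U=R\hat V\hat\Sigma^{-1}$ and $\hat V=R'\hat U\hat\Sigma^{-1}$ read
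\[
Y=\Pi X+\frac{E}{J}WS,\qquad W=B\tilde X+\frac{E'}{N}YS,
\]
where $X=B'WS/J$ and $\tilde X=\Pi'YS/N$. Both $X$ and $\tilde X$ have norm $O(1)$, because $\|B\|\le\sqrt{JK}$ and $\|\Pi\|\le\sqrt N$. Substituting the two equations into each other repeatedly gives
\[
Y-\Pi X=\sum_{\substack{0<m<\ell\\ m\text{ odd}}}(T_mB)\tilde XS^m+\sum_{\substack{0<m<\ell\\ m\text{ even}}}(T_m\Pi)XS^m+T_\ell YS^\ell.
\]
By (\ref{powers}), each row of the $m$-th summand has norm $O((b\|S\|)^m)$, uniformly in $m$. Each row of the last term has norm at most $\sqrt Nb^\ell\cdot\sqrt N\|S\|^\ell\le(\ee b\|S\|)^\ell$. For small $c$ we have $\ee b\|S\|\le1/2$, so these bounds sum to $O(\eta)$.
\end{proof}

\subsection{Successive projection}
\begin{lem}\label{sp}
After a relabelling of the classes, $\|Y\,Y(\Ih,:)^{-1}-\Pi\|_{2\to\infty}=O(\eta)$.
\end{lem}

\begin{proof}
Every $X$ satisfying (\ref{approx}) has $\sigma_K(X)\ge1/2$, because
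\[
\sqrt N\sigma_K(X)\ge\sigma_K(\Pi X)\ge\sigma_K(Y)-\|Y-\Pi X\|_F\ge\sqrt N\,(1-O(\eta)).
\]
We show by induction on $s\le K$ that, after relabelling, (\ref{approx}) holds for some $X$ whose first $s$ rows are $Y(i_1,:),\ldots,Y(i_s,:)$. The implied constants may grow at each of the at most $1/c_0$ steps. The case $s=0$ is Lemma \ref{simplex}. The case $s=K$ proves the lemma, since then $X=Y(\Ih,:)$ and $\|X^{-1}\|\le2$.

Suppose that the claim holds for some $s<K$. Let $Q$ be the orthogonal projection onto the complement of the span of the first $s$ rows of $X$, and put $w_k=X(k,:)Q$. Then $w_k=0$ for $k\le s$. For $k>s$ and $l\ne k$, both $w_k$ and $w_k-w_l$ are linear combinations of the rows of $X$ in which row $k$ has coefficient $1$. Hence both have norm at least $1/2$. In particular, $h:=\max_k\|w_k\|_2$ satisfies $1/2\le h=O(1)$.

Put $\pi=\Pi(i_{s+1},:)$ and $w=\sum_k\pi_kw_k$. The index $i_{s+1}$ maximizes $\|Y(i,:)Q\|_2$, and every class has a pure subject. So (\ref{approx}) gives $h-O(\eta)\le\|w\|_2\le h$. By the variance identity,
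\[
\sum_k\pi_k\big(h^2-\|w_k\|_2^2\big)+\sum_{k<l}\pi_k\pi_l\|w_k-w_l\|_2^2=h^2-\|w\|_2^2=O(\eta).
\]
All terms on the left are nonnegative. Choose $k$ with $\pi_k\ge1/K$. If $k\le s$, the first sum is at least $1/(4K)$, which is impossible for small $c$. So $k>s$, and the second sum is at least $(1-\pi_k)/(4K)$. Thus $1-\pi_k=O(\eta)$, and (\ref{approx}) gives $\|Y(i_{s+1},:)-X(k,:)\|_2=O(\eta)$. Exchange the labels $k$ and $s+1$, and replace row $s+1$ of $X$ by $Y(i_{s+1},:)$. Each row of $\Pi X$ moves by $O(\eta)$, so (\ref{approx}) still holds.
\end{proof}

\subsection{Proof of Theorem \ref{general}}
\begin{proof}
Two probability vectors are at $l_1$ distance at most $2$, so there is nothing to prove if $\eta>c$. Otherwise, take the event of Lemma \ref{poisson}, suppose that $\tau\le t$, and label the classes as in Lemma \ref{sp}.

Fix $i$, and put $z=\hat Z(i,:)$ and $\pi=\Pi(i,:)$. Taking the positive part cannot increase the distance to a nonnegative vector, so $\|z-\pi\|_1=O(\eta)$ by Lemma \ref{sp}. In particular $z\ne0$, and
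\[
\|\hat\Pi(i,:)-\pi\|_1\le\big|1-\|z\|_1\big|+\|z-\pi\|_1\le2\|z-\pi\|_1=O(\eta).
\]
This is the first bound.

It follows that $\|\hat\Pi-\Pi\|=O(\eta\sqrt N)$. Hence $1/\sigma_K(\hat\Pi)=O(1/\sqrt N)$ by Weyl's inequality and Condition \ref{c1}. Weyl's inequality also gives $\|\hat R-R\|\le\|E\|$, since $R_0$ has rank $K$. The identity
\begin{equation}\label{ls}
\hat\Theta'-\Theta'=(\hat\Pi'\hat\Pi)^{-1}\hat\Pi'\big[(\hat R-R_0)+(\Pi-\hat\Pi)\Theta'\big]
\end{equation}
and Lemma \ref{simplex} now yield
\[
\|\hat\Theta-\Theta\|_F\le\sqrt K\,\frac{2\|E\|+\|\hat\Pi-\Pi\|\sqrt{JK}}{\sigma_K(\hat\Pi)}=O(\eta\sqrt J).
\]
Since $\|\Theta\|_F^2\ge K\lambda_K(B'B)\ge c_0J$, the second bound follows.
\end{proof}

\begin{rem}
The bound on $\|\hat\Theta-\Theta\mathcal{P}\|_F$ derived in \cite{qing} contains an additional term $O(\rho\sqrt J)$. That term has the same order as $\|\Theta\|_F$ and is dropped in the last line of the proof there. With (\ref{ls}) it does not arise.
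\end{rem}

\subsection{Proof of Theorem \ref{main}}
\begin{proof}
We return to general $\rho$. Apply Theorem \ref{general} with $t=\sqrt{\rho\gamma\max(N,J)/L}$. Then $\tau\le t$ is exactly Assumption \ref{a1}, and
\[
\eta=\frac{\sqrt{J\max(N,J)}}{M}\sqrt{\frac{\gamma L}{\rho J}}\le\frac1{c_0}\sqrt{\frac{\gamma L}{\rho J}}\le\frac1{c_0}\sqrt{\frac{\gamma\max(N,J)L}{\rho NJ}}.
\]
In particular, $\eta\le c$ when $\rho J\ge C\gamma L$.
\end{proof}

\section{An extra instance}\label{extra}
\begin{proof}[Proof of Proposition \ref{counter}]
\emph{The model.} Write $N=2H+1$, and take $N$ so large that $H\ge4$ and $q:=L/N\le1/2$. Let $\Theta=(\theta_1,\theta_2)$, where $\theta_1$ and $\theta_2$ are the indicator vectors of the first and second halves of $[J]$. Each class has $H$ pure subjects, and $\Pi(N,:)=(1/2,1/2)$. Then $\rho=1$, $\lambda_2(\Pi'\Pi)=H$, and $\lambda_2(B'B)=J/2$, so Condition \ref{c1} holds with $c_0=1/2$.

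Fix an integer $d\in[J/2]$ and put $t=2J/d$. Responses with mean $0$ or $1$ are deterministic. Responses with mean $1/2$, which form the last row, have noise $t$ or $-t$ with probability $q/2$ each, and noise $0$ otherwise. The least admissible $\gamma$ is $qt^2$, and $\tau\le t$, so Assumption \ref{a1} holds surely. Both rates in Theorem \ref{main} equal
\[
\varepsilon=\frac{2L}{d}\sqrt{\frac JN}.
\]
Let $\mathcal{E}$ be the event that exactly $d$ noise entries are nonzero, all of them negative and in the first half of the row. Using $\binom{J/2}{d}\ge(J/(2d))^d$ and $1-q\ge\ee^{-2q}$, we get
\begin{equation}\label{prob}
\PP(\mathcal{E})=\binom{J/2}{d}\Big(\frac q2\Big)^d(1-q)^{J-d}\ge\Big(\frac{JL}{4Nd}\Big)^dn^{-2}.
\end{equation}

\emph{The output on $\mathcal{E}$.} The last row $v=R(N,:)$ satisfies $v\theta_1=-7J/4$ and $v\theta_2=J/4$. The columns of $R$ lie in the span of three orthonormal vectors, namely the normalized indicators of the two pure groups and $e_N$. In this basis $RR'$ has the matrix
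\[
\begin{pmatrix}a&0&-7g\\0&a&g\\-7g&g&\|v\|_2^2\end{pmatrix},\qquad a=\frac{HJ}2,\quad g=\frac{\sqrt H\,J}4.
\]
The vector $(1,7,0)$ is an eigenvector with eigenvalue $a$. On the plane with basis $(-7,1,0)/\sqrt{50}$ and $(0,0,1)$, the matrix has diagonal entries $a$ and $\|v\|_2^2$ and off-diagonal entry $\sqrt{50}\,g>0$. So it has one eigenvalue below $a$ and one eigenvalue $\lambda>a$, and the latter has a unit eigenvector $(x,y)$ with $x,y>0$. From $\lambda x=ax+\sqrt{50}\,gy$ and $\lambda y\ge\sqrt{50}\,gx$ we obtain
\[
2\sqrt H\,xy\ge\sqrt{50}\,(1-2y^2).
\]
Since $H\ge4$, this forces $y>1/\sqrt H$.

Up to the signs of the columns, the rows of $\hat U$ for class 1, class 2, and subject $N$ are therefore
\[
u_1=\frac{(-7x,\,1)}{\sqrt{50H}},\qquad u_2=\frac{(x,\,7)}{\sqrt{50H}},\qquad u_3=(y,0).
\]
The first two have norm at most $1/\sqrt H<y$, so SP selects $u_3$ and then $u_2$. Moreover, $u_1=\alpha u_3+u_2/7$ with $\alpha<0$. Thus $\hat\Pi(N,:)=(1,0)$, while all pure subjects of both classes receive the estimate $(0,1)$. The membership error is $2$ for every $\mathcal{P}$.

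The first column of $\hat\Theta$ is $\hat R(N,:)'$. The second is the average of the other rows of $\hat R=R\hat V\hat V'$, that is, $\hat V\hat V'(\theta_1+\theta_2)/2$. Its norm is at most $\sqrt J/2$. Both columns of $\Theta$ have norm $\sqrt{J/2}$, and $\|\Theta\|_F=\sqrt J$. So the relative error is at least $1/\sqrt2-1/2>1/5$.

\emph{Part (a).} Put $\beta=N/J\to\infty$ and $d=\lceil L\beta^{-1/3}\rceil$. For large $N$ we have $d\le L$, and also $d\le J/2$ because $L\beta^{-1/3}=o(J^{1/3})$. Then $\varepsilon\le2\beta^{-1/6}\to0$. Since $4\beta\le N$, for large $N$ we have
\[
d\log(4\beta)\le L\beta^{-1/3}\log(4\beta)+L\le2L.
\]
So (\ref{prob}) gives $\PP(\mathcal{E})\ge(4\beta)^{-d}n^{-2}\ge n^{-4}$.

\emph{Part (b).} Take $d=1$. Then $\varepsilon\le2L$, and (\ref{prob}) gives $\PP(\mathcal{E})\ge n^{-2}$ for large $N$. On $\mathcal{E}$ we have $\|v\|_2\ge2J-1/2$ and $\|R-\hat R\|\le\sqrt a=J/2$. Hence the first column of $\hat\Theta$ has norm at least $J$, and the relative error is at least $\sqrt J-1$.
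\end{proof}

\end{document}
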